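# The Exact Stability Threshold of Predictive Coding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) relaxes the neural states of a network on an energy before each weight update. Mali, Salvatori and Ororbia used this energy as a Lyapunov function to argue that the states converge and recover from perturbations. We determine exactly how far these guarantees can be made global. For every depth $L$ we compute a critical gain $\Lambda_L$. If the activations have slopes in $[0,1]$, the weights have spectral norm below $\Lambda_L$, and the network fits its target, then inference converges exponentially from every initial state, at any width. For every larger norm bound, we construct a smooth network of width four that fits its target and has an attractor of positive energy. The critical gains decrease to $0.9329\ldots$, the root of $\Lambda^4(3-\sqrt{1-\Lambda^2})=2$. Thus contractive layers do not ensure global stability, and spectral normalization ensures it up to depth eight and no further. We also find the sharp rate at which the convergence and robustness bounds deteriorate near the threshold.

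## 1 Introduction

Predictive coding began as a model of cortical processing [2] and is now studied as a local alternative to backpropagation [3]. Its weight update is read from the state at which inference comes to rest. Implementations start inference from a forward pass, from zero, from noise, or from states left by earlier samples [4]. It therefore matters whether the resting state depends on the starting one.

Mali et al. [1] study the most favorable case, in which the energy vanishes at a unique state $x^*$. Under Lipschitz conditions on the activation and its derivatives, they conclude that inference converges to $x^*$ [1, Theorems 3.2–3.3], and they go on to discuss robustness and stability of the weights. Their argument treats $x^*$ as the only stationary point. This is justified near $x^*$, but leaves the behavior from other states open.

Earlier work does not settle the question. Linear networks have a unique inference equilibrium, known in closed form [5, 6]. For nonlinear networks, the closest result is that of Frieder and Lukasiewicz [7]. They prove convergence for sufficiently small weights and initializations, and exhibit a bifurcation of the discrete dynamics outside that regime. A toy failure with ReLU appears in [8]. When the output is left free, the energy has no other stationary point, whatever the weights, and contractive layers give a depth-independent convergence rate [9]. Global convergence of the free phase is also known for a class of looped networks [10]. During supervised training, however, the output is clamped, and we show that this changes the answer. Our contributions are as follows:

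- **Exact Stability Threshold:** For every depth, we find the critical weight norm for convergence from all initial states. It does not depend on the width or on higher derivatives of the activation.
- **Matching Counterexamples:** Above the threshold, softplus, TeLU and ReLU networks can have spurious attractors at a perfect fit. For every smooth, monotone, non-affine activation, global convergence fails in some contractive network.
- **Tight Robustness Bounds:** Below the threshold, we bound the response to disturbances of any size and show that the dependence on the stability margin is optimal. The same threshold decides whether stability of the weights is guaranteed regardless of how inference is initialized.

Describing an activation by its secant slopes and certifying a bound with quadratic forms is standard in absolute stability theory; see [11] for neural networks. The new step is to solve the resulting extremal problem for PC exactly and to realize its solution as a network.

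## 2 Background and Motivation

A predictive coding network (PCN) of depth $L\ge2$ has an input $x_0=d$, a clamped target $x_L=y$, and hidden states $x=(x_1,\dots,x_{L-1})$. Its errors and energy are

$$\epsilon_l=x_l-f(W_lx_{l-1}+b_l),\qquad F=\tfrac12|\epsilon|^2=\tfrac12\sum_{l=1}^L|\epsilon_l|^2 .$$

With $b_l=0$ this is the model of [1], up to the factor $\frac12$. Vector norms are Euclidean and matrix norms are spectral. Inference is the flow $\dot x=-\nabla F$, where

$$\nabla_{x_l}F=\epsilon_l-W_{l+1}^\top D_{l+1}\epsilon_{l+1},\qquad D_l=\operatorname{diag}f'(W_lx_{l-1}+b_l).\tag{1}$$

Learning is the flow $\dot W=-\nabla_WF$, evaluated at an equilibrium of inference and summed over samples.

Let $x^*$ be the forward pass, and let $r=y-f(W_Lx^*_{L-1}+b_L)$ be its residual. The energy is positive definite about $x^*$ exactly when $r=0$. We take this as the hypothesis of [1]. That paper asks the output and hidden energies to be positive definite separately, but its proofs use only their sum. Moreover, the output energy depends only on $x_{L-1}$, so it cannot be positive definite when $L\ge3$.

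### 2.1 Dynamical Systems Background

**Definition 2.1.** An activation is *admissible* if $f'$ is locally Lipschitz and $0\le f'\le1$. A PCN is admissible if all its activations are. They may differ between neurons, so a linear read-out is allowed. The *gain* of a PCN is $\max_{l\ge2}\|W_l\|$.

If instead $0\le f'\le K$, rescaling the argument of $f$ multiplies the gain by $K$. Tanh, the logistic sigmoid and softplus are all covered.

**Definition 2.2.** A *spurious attractor* of a PCN with $r=0$ is a state $\bar x\ne x^*$ at which $\nabla F=0$ and $\nabla^2F\succ0$.

Such a state has positive energy and attracts an open set of initial states.

## 3 Theoretical Results

Given $\Lambda>0$, write $g=\Lambda^2$. Starting from $\beta_0=0$ and $\rho_0=1$, define

$$\beta_k=1+g\beta_{k-1},\qquad \rho_k=\max\left\{1,\ \frac{4(1-1/\beta_k)}{4-\rho_{k-1}}\right\}.\tag{2}$$

The *stability margin* at depth $L$ is

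$$m_L(\Lambda)=1+g-\tfrac14g^2\beta_{L-2}\rho_{L-2}.\tag{3}$$

For $L\ge3$ it changes sign exactly once, at the *critical gain* $\Lambda_L$. We set $\Lambda_2=\infty$. By Lemma A.1, $\Lambda_L$ decreases to the root $\Lambda_\infty=0.9329\ldots$ of

$$\Lambda^4\left(3-\sqrt{1-\Lambda^2}\right)=2.$$

For $\Lambda<\Lambda_L$ we use the constants

$$m=\min\{1,m_L(\Lambda)\},\qquad G=(1+\Lambda)\sum_{j=0}^{L-2}\Lambda^j,\qquad A=4G^4/m.$$

**Theorem 3.1 (Stability below the threshold).** *In an admissible PCN of gain at most $\Lambda<\Lambda_L$, with any input and target, every state satisfies*

$$|\epsilon|\le A\,(|\nabla F|+|r|).\tag{4}$$

*If $\xi$ is continuous with $|\xi(t)|\le\delta$, every solution of $\dot x=-\nabla F+\xi$ satisfies*

$$|x(t)-x^*|\le Ge^{-t/(4A^2)}|x(0)-x^*|+2AG\,(|r|+\delta).\tag{5}$$

*For fixed $\Lambda<\Lambda_\infty$, the constants $A$ and $G$ are bounded independently of depth and width.*

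Nothing in (5) has to be small. When $r=0$, inequality (4) is Polyak's gradient domination condition [12], and $x^*$ is globally exponentially stable. The next result shows that the range of gains cannot be enlarged.

Call $f$ a *smooth rectifier* if it is $C^2$, its slope tends to $0$ at $-\infty$ and to $1$ at $+\infty$, and $zf''(z)\to0$ as $|z|\to\infty$. Examples are softplus, GELU and the TeLU activation used in [1].

**Theorem 3.2 (Failure above the threshold).** *Let $L\ge3$ and $\Lambda>\Lambda_L$, and let $f$ be ReLU or a smooth rectifier. There is a bias-free PCN with activation $f$, depth $L$, hidden width four, all $\|W_l\|\le\Lambda$, and $r=0$, that has a spurious attractor.*

Softplus is admissible and has Lipschitz derivatives of every order. Hence $\Lambda_L$ is the exact threshold, and the smoothness assumptions of [1] do not raise it.

The failure can also be made overwhelmingly likely. Place $N$ copies of the softplus example side by side. The gain is unchanged and the energies add, so there are at least $2^N-1$ spurious attractors. From i.i.d. Gaussian initial states, each copy is trapped independently with some probability $p>0$. Inference then reaches $x^*$ with probability at most $(1-p)^N$.

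Other activations may tolerate larger gains, but contractivity is never enough.

**Theorem 3.3 (Every nonlinearity fails below gain one).** *Let $f$ be admissible and non-affine, with $\sup f'=1$. There is a PCN with activation $f$, gain less than $1$, and $r=0$, whose energy has a positive local minimum. On a nonempty open set of initial states, inference does not converge to $x^*$. For tanh, no biases are needed.*

For each such activation, the supremum of the gains that are safe at all depths therefore lies in $[\Lambda_\infty,1)$. Softplus attains the lower end.

### 3.1 Robustness Analysis

The constants in Theorem 3.1 deteriorate as the margin vanishes. The powers of the margin that appear are the correct ones.

**Theorem 3.4 (Tight dependence on the margin).** *Fix $L\ge3$ and $\Lambda<\Lambda_L$, and consider all admissible PCNs of gain at most $\Lambda$ with a linear read-out.*

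1. *The supremum of $|\epsilon_L|/|r|$, over inference equilibria of these networks with $r\neq0$, is exactly $1/m$.*
2. *Let $\lambda$ be the largest rate such that $F(x(t))\le e^{-\lambda t}F(x(0))$ along every inference trajectory of every such network with $r=0$. Then*
$$\frac{m^2}{8G^8}\le\lambda\le2m_L(\Lambda)^2.$$

We now pass from the states to the weights.

**Corollary 3.5 (Stability of learning).** *Suppose an admissible PCN with $C^2$ activations fits a finite dataset exactly at weights $W^*$ of gain less than $\Lambda_L$. For all $W$ near $W^*$, each sample has a unique inference equilibrium, reached from every initial state. If $W^*$ is an isolated exact fit, or the activations are analytic, then $W^*$ is Lyapunov stable under learning.*

*For every $\Lambda>\Lambda_L$, some softplus network has an exact fit of gain at most $\Lambda$ that is not even a fixed point of learning along one branch of stable inference equilibria.*

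### 3.2 Placement of the Nonlinearity

Much of the literature uses the errors $\epsilon_l=x_l-W_lf(x_{l-1})-b_l$ instead [3]. This convention has a different threshold. Define

$$\hat\rho_0=0,\qquad \hat\rho_k=\frac{4(1-1/\beta_k)}{4-\hat\rho_{k-1}},\qquad \hat m_L=1-\tfrac14g\beta_{L-1}\hat\rho_{L-1}.$$

**Theorem 3.6.** *In this convention, if $\hat m_L(\Lambda)>0$, then (4) and (5) hold with $m=\hat m_L$ for admissible PCNs of gain at most $\Lambda$. If $\hat m_L(\Lambda)<0$, some softplus PCN with biases, hidden width three, gain at most $\Lambda$ and $r=0$ has a spurious attractor. The critical gains decrease from $\sqrt2$ at $L=3$ to the root $0.887\ldots$ of $\Lambda^2(3-\sqrt{1-\Lambda^2})=2$.*

## 4 Numerical Values and an Example

Evaluating (2) and (3) gives the following critical gains, with decimals rounded.

| $L$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
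| $\Lambda_L$ | $\sqrt{2+2\sqrt2}$ | $\sqrt2$ | $3^{1/6}$ | 1.103 | 1.049 | 1.017 | 0.996 | 0.933 |

At $\Lambda=1$ the calculation is exact. We have $\beta_k=k$ and

$$(\rho_1,\dots,\rho_7)=\left(1,1,1,1,\tfrac{16}{15},\tfrac{25}{22},\tfrac{176}{147}\right),\qquad m_8=\tfrac{13}{44},\qquad m_9=-\tfrac2{21}.$$

So spectral norms of at most one guarantee global stability precisely when $L\le8$.

For a spurious attractor that can be checked by hand, take ReLU, no biases, and

$$d=25,\quad W_1=1,\quad W_2=(2,-2)^\top,\quad W_3=(2,2),\quad y=100.$$

The forward output is $100$. At $x_1=-7$ and $x_2=(16,30)$, the errors are $-32$, $(16,16)$ and $8$, and (1) vanishes. The energy is a strictly convex quadratic near this state, with value $800$. This example has gain $2\sqrt2$. Appendix B attains the optimal gain at every depth.

## 5 Conclusion

The Lyapunov guarantee for PC inference extends to all initial states below an explicit gain, and fails above it. That gain is less than one from depth nine onward.

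These are worst-case statements in continuous time. They do not say how often trained networks have spurious attractors, and a forward initialization at an exact fit avoids them by starting at $x^*$. We leave open the exact threshold for tanh alone, and convergence at the boundary $\Lambda=\Lambda_L$.

# Appendix

## A Theorems on Stability

### A.1 The Critical Gains

**Lemma A.1.**

1. *For $L\ge3$, $m_L$ has a unique zero $\Lambda_L$. It is negative above this zero, and $m_L\ge1-(\Lambda/\Lambda_L)^4$ below it.*
2. *$\Lambda_L$ decreases to $\Lambda_\infty$.*
3. *If $m_L\ge0$, then $\rho_{L-2}\le4/3$.*

*Proof.* By induction, $1\le\rho_k<2$, and $\beta_k,\rho_k$ are continuous in $g$ and nondecreasing in both $g$ and $k$. Hence

$$m_L/g^2=g^{-2}+g^{-1}-\beta_{L-2}\rho_{L-2}/4$$

decreases strictly in $g$, from $+\infty$ to negative values, and decreases in $L$. For $\Lambda<\Lambda_L$ the subtracted term is at most $\Lambda_L^{-4}+\Lambda_L^{-2}$. This proves part 1 and the monotonicity in part 2.

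Let $3/4<g<1$. Then $\beta_k\to1/(1-g)$, and $\rho_k$ increases to some $\rho\le2$ with $\rho=\max\{1,4g/(4-\rho)\}$. Since $4g/3>1$, this gives $\rho=2-2\sqrt{1-g}$. Therefore

$$m_L\ \downarrow\ \frac{2-g^2(3-\sqrt{1-g})}{2(1-g)} .$$

The numerator is decreasing, positive at $3/4$ and negative at $1$. This proves part 2.

If $\beta_{L-2}\le9$, induction in (2) gives $\rho_k\le4\cdot\frac89\cdot\frac38=\frac43$ for $k\le L-2$. If $\beta_{L-2}>9$, then $g>8/9$, and $\rho_{L-2}>4/3$ would give $m_L<1+g-3g^2<0$. This proves part 3. ∎

### A.2 Two Backward Passes

A *gate* is a diagonal matrix with entries in $[0,1]$. Consider two backward passes with the same weights and different gates:

$$p_{L-1}=q_{L-1}=w,\qquad p_{l-1}=W_l^\top S_lp_l,\qquad q_{l-1}=W_l^\top D_lq_l\qquad(2\le l\le L-1).\tag{6}$$

The following lemma bounds how negatively the two passes can correlate.

**Lemma A.2.** *If $\|W_l\|\le\Lambda$ and $m_L(\Lambda)\ge0$, then*

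$$\sum_{l=1}^{L-1}\langle p_l,q_l\rangle\ge\frac{m_L-1}{g}\,|w|^2 .$$

*Proof.* For $L=2$ this is an equality, so let $L\ge3$. We first show that for real $p,q$, for $s,s'\in[0,1]$, and for $\rho\in[0,2]$,

$$\frac\rho4(sp+s'q)^2-ss'pq\ \le\ \frac{(p+q)^2}{4-\rho}-pq.\tag{7}$$

The left side is convex in each of $s$ and $s'$ separately, so it suffices to check the four corners. Put $\tau=1-\rho/2$. The right side minus the left side is:

| $(s,s')$ | Difference |
|---|---|
| $(1,0)$ | $(q-\tau p)^2/(4-\rho)$ |
| $(0,1)$ | $(p-\tau q)^2/(4-\rho)$ |
| $(1,1)$ | $\tau^2(p+q)^2/(4-\rho)$ |
| $(0,0)$ | at least $(p-q)^2/4$ |

This proves (7). For vectors $p,q$ define

$$Q_k(p,q)=\beta_k\left[\frac{\rho_k}4|p+q|^2-\langle p,q\rangle\right]=\frac{\beta_k}4\left[(\rho_k-1)|p+q|^2+|p-q|^2\right].$$

Both coefficients in the last expression are nonnegative. The norm bound on $W_{k+1}$ thus gives

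$$Q_k(p_k,q_k)\le g\,Q_k(S_{k+1}p_{k+1},D_{k+1}q_{k+1}).\tag{8}$$

Now apply (7) in each coordinate and use $g\beta_k=\beta_{k+1}-1$. For any gates $S,D$,

$$gQ_k(Sp,Dq)-\langle p,q\rangle\ \le\ \frac{\beta_{k+1}-1}{4-\rho_k}|p+q|^2-\beta_{k+1}\langle p,q\rangle\ \le\ Q_{k+1}(p,q).\tag{9}$$

Since $-\langle p_1,q_1\rangle\le Q_1(p_1,q_1)$, induction with (8) and (9) gives

$$-\sum_{l\le k}\langle p_l,q_l\rangle\le Q_k(p_k,q_k).$$

Take $k=L-2$ and use (8) once more:

$$\sum_{l=1}^{L-1}\langle p_l,q_l\rangle\ge|w|^2-g\,Q_{L-2}(S_{L-1}w,D_{L-1}w).\tag{10}$$

The corner values of $\frac\rho4(s+s')^2-ss'$ are $0$, $\rho/4$ and $\rho-1$. By Lemma A.1(3), the largest is $\rho/4$ when $\rho=\rho_{L-2}$. Hence $Q_{L-2}(S_{L-1}w,D_{L-1}w)\le\beta_{L-2}\rho_{L-2}|w|^2/4$, and the claim follows from (3). ∎

### A.3 Proof of Theorem 3.1

**Step 1: An exact linear system.** Fix a state $x$, and put $u=x-x^*$ and $u_0=0$. The secant slopes of the activations between $x^*$ and $x$ form gates $S_l$ such that

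$$\epsilon_l=u_l-S_lW_lu_{l-1}\quad(l<L),\qquad \epsilon_L=r-S_LW_Lu_{L-1}.$$

On the hidden states define $(T_Su)_l=u_l-S_lW_lu_{l-1}$ and $Cu=W_Lu_{L-1}$. Define $T_D$ in the same way from the tangent gates in (1). Each $T$ is the identity minus a nilpotent block shift of norm at most $\Lambda$. As in [9], the Neumann series gives

$$\|T_S^{-1}\|,\ \|T_D^{-1}\|\le\Gamma:=G/(1+\Lambda).$$

In particular,

$$|u|\le\Gamma|\epsilon|,\qquad|\epsilon|\le(1+\Lambda)|u|+|r|.\tag{11}$$

The first inequality shows that $F$ is coercive at any gain.

Write $h=\nabla F$, $v=D_L\epsilon_L$ and $\zeta=Cu$. Equation (1) reads $h=T_D^\top T_Su-C^\top v$. Therefore

$$u=T_S^{-1}T_D^{-\top}(h+C^\top v),\qquad(1+\Lambda)|u|\le G^2\max\{|h|,|v|\}.\tag{12}$$

**Step 2: Using the margin.** The vectors $T_S^{-\top}C^\top v$ and $T_D^{-\top}C^\top v$ are the passes (6) with $w=W_L^\top v$. Since $|w|^2\le g|v|^2$, Lemma A.2 bounds their inner product below by $(m-1)|v|^2$. Substituting (12) into $\langle v,\zeta\rangle=\langle C^\top v,u\rangle$ gives

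$$m|v|^2\le\langle v,v+\zeta\rangle+G^2|v||h|.\tag{13}$$

**Step 3: The output nonlinearity.** We have $v-D_Lr=-\Theta\zeta$, where $\Theta=D_LS_L$ is a gate. Thus

$$\langle v-D_Lr,\ v-D_Lr+\zeta\rangle=-\langle\Theta\zeta,(I-\Theta)\zeta\rangle\le0.$$

Expanding yields $\langle v,v+\zeta\rangle\le|r|(2|v|+|\zeta|)$. If $|v|>|h|$, then (12) gives $|\zeta|\le G^2|v|$, and (13) gives $m|v|\le(2+G^2)|r|+G^2|h|$. Whether or not $|v|>|h|$, we obtain

$$\max\{|h|,|v|\}\le3G^2(|h|+|r|)/m.$$

Together with (11) and (12), this proves (4).

**Step 4: The dynamics.** By (4), $|h|^2\ge F/A^2-|r|^2$. Along the perturbed flow,

$$\dot F\le-\frac{|h|^2}2+\frac{\delta^2}2\le-\frac F{2A^2}+\frac{|r|^2+\delta^2}2 .$$

By coercivity the solution exists for all time. Integrating and taking square roots gives

$$|\epsilon(t)|\le e^{-t/(4A^2)}|\epsilon(0)|+\sqrt2A(|r|+\delta).$$

Now (11) and $1+\sqrt2A\le2A$ give (5). Finally, for $\Lambda<\Lambda_\infty$ we have $G\le(1+\Lambda)/(1-\Lambda)$ and, by Lemma A.1, $m\ge1-(\Lambda/\Lambda_\infty)^4$. ∎

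## B Theorems on Spurious Attractors

We repeatedly use the following *persistence* property. Suppose $F_j\to F$ in $C^2$ near a stationary point of $F$ with positive definite Hessian. Then, for large $j$, $F_j$ has stationary points with positive definite Hessian converging to that point. This follows by minimizing $F_j$ on a small closed ball where $F$ is strongly convex.

### B.1 The Extremal Network

**Lemma B.1.** *Let $L\ge3$ and $\Lambda>0$. Set $S_l=S=\operatorname{diag}(1,0,1)$ and $D_l=D=\operatorname{diag}(0,1,1)$. There are $w\in\mathbb R^3$ with $|w|=\Lambda$ and $3\times3$ matrices $W_2,\dots,W_{L-1}$ of norm at most $\Lambda$ for which the passes (6) satisfy*

$$1+\sum_{l=1}^{L-1}\langle p_l,q_l\rangle=m_L(\Lambda).$$

*Proof.* Put $\tau_{L-1}=1$, and $\tau_k=1-\rho_{k-1}/2$ for $1\le k\le L-2$. We arrange that

$$p_k=(a_k,\ \tau_ka_k,\ c_k),\qquad q_k=(\tau_ka_k,\ a_k,\ -c_k),\tag{14}$$

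starting from $a_{L-1}=\Lambda/\sqrt2$ and $c_{L-1}=0$.

Given level $k+1$, let $P_\pm=Sp_{k+1}\pm Dq_{k+1}$. These vectors are orthogonal, with $|P_+|^2=2a_{k+1}^2$ and $|P_-|^2=2a_{k+1}^2+4c_{k+1}^2$. Set

$$a_k=\begin{cases}\Lambda a_{k+1}/(1+\tau_k),&\rho_k>1,\\0,&\rho_k=1.\end{cases}$$

Choose $c_k\ge0$ with $2(1-\tau_k)^2a_k^2+4c_k^2=g|P_-|^2$. This is possible because $(1-\tau_k)a_k\le\Lambda a_{k+1}$.

The vectors $p_k\pm q_k$ are orthogonal. The difference has length $\Lambda|P_-|$. The sum has length $\Lambda|P_+|$ if $\rho_k>1$, and vanishes otherwise. Let $W_{k+1}^\top$ send $P_\pm$ to $p_k\pm q_k$ and vanish on the orthogonal complement of their span. Its norm is at most $\Lambda$, and (6) holds.

Every inequality leading to (10) is now an equality:

- The base case is tight because $\rho_1=1$, so $p_1+q_1=0$.
- In (8), every length with a nonzero coefficient is multiplied by exactly $\Lambda$.
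- For $k\le L-3$, the three coordinates of (14) at level $k+1$ make the first three rows of the corner table vanish. So the first inequality in (9) is tight.
- The second inequality in (9) is tight because either $\rho_{k+1}>1$ or $p_{k+1}+q_{k+1}=0$.

Finally, $Sw$ and $Dw$ are orthogonal and sum to $w$. Hence $Q_{L-2}(Sw,Dw)=g\beta_{L-2}\rho_{L-2}/4$, and (10) gives the claim. ∎

Keep these weights and replace $S$ by $S^\theta=\operatorname{diag}(1-\theta,\theta,1)$. Let $p^\theta$ be the resulting pass, and put

$$M(\theta)=1+\sum_l\langle p_l^\theta,q_l\rangle .$$

This is a polynomial in $\theta$, with $M(0)=m_L$ and $M(1)=1+\sum_l|q_l|^2>0$.

**Lemma B.2.** *For each $\theta\in(0,1)$ there is a ReLU PCN with biases, hidden width three, scalar output, all $\|W_l\|\le\Lambda$, and $r=M(\theta)$, that has a state $\bar x$ with*

$$\nabla F=0,\qquad\nabla^2F\succ0,\qquad\epsilon_L=1,\qquad\epsilon_{L-1}=W_L^\top\ne0.$$

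*No pre-activation vanishes at $\bar x$, and the output pre-activation is positive at both $\bar x$ and $x^*$.*

*Proof.* Take $W_1=0$, $b_1=(1,1,1)$ and $W_L=w^\top$. Put $u=T_{S^\theta}^{-1}q$ and $\zeta_l=W_lu_{l-1}$. Then $\zeta_L=\langle p^\theta,q\rangle=M(\theta)-1$.

For $2\le l\le L-1$, negating row $i$ of $W_l$ and column $i$ of $W_{l+1}$ negates the $i$th coordinates of $p^\theta_l,q_l,u_l,\zeta_l$. It preserves all other coordinates, all norms, and $M$. We may therefore assume $\zeta_{l,1}\le0\le\zeta_{l,2}$.

The biases let us prescribe each forward pre-activation $z^*$. For a neuron in layer $l\ge2$ with displacement $\zeta=\zeta_{l,i}$, choose it as follows:

- For the first two neurons of a hidden layer, take $z^*=-(1-\theta)\zeta$. If $\zeta=0$, take $z^*=-1$ for the first neuron and $z^*=1$ for the second.
- For the third neuron and for the output, take $z^*=1+|\zeta|$.

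In each case $z^*+\zeta\ne0$. For a hidden neuron, the ReLU slope at $z^*+\zeta$ is $D_{ii}$, and

$$\operatorname{ReLU}(z^*+\zeta)-\operatorname{ReLU}(z^*)=S^\theta_{ii}\,\zeta.$$

For the output, both slopes equal one.

Let $y$ be the forward output plus $M(\theta)$, and let $\bar x=x^*+u$. The hidden errors at $\bar x$ are $q_l$, and $\epsilon_L=M(\theta)-\zeta_L=1$. By (6), the gradient (1) vanishes. Near $\bar x$ the energy is quadratic, with Hessian $T_D^\top T_D+C^\top C\succ0$. ∎

### B.2 Proof of Theorem 3.2

**Step 1: An exact fit.** Choose $\Lambda'\in(\Lambda_L,\Lambda)$ and carry out the construction at gain $\Lambda'$. Since $M(0)<0<M(1)$, there is $\theta\in(0,1)$ with $M(\theta)=0$. Lemma B.2 gives a ReLU network with $r=0$ and a spurious attractor $\bar x$.

**Step 2: Removing the biases.** Use a scalar input $d=B>0$. Add a fourth neuron to each hidden layer. It is fed only by the previous fourth neuron, or by the input in layer 1, with weight $\Lambda'$. Its forward value in layer $l$ is $B_l=(\Lambda')^lB$. Replace each bias $b_l$ by a column of weights $b_l/B_{l-1}$ from this chain, where $B_0=B$.

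The forward values of the original neurons are unchanged, so $r=0$. All weight norms are at most $\Lambda'+O(1/B)$. Write the new states as $B_l+\gamma_l$, with $\gamma_0=0$. As $B\to\infty$, the new energy converges in $C^2$ near $(\bar x,0)$ to

$$F(x)+\tfrac12\sum_{l=1}^{L-1}(\gamma_l-\Lambda'\gamma_{l-1})^2 .$$

The added quadratic is positive definite. By persistence, a large $B$ gives a bias-free ReLU network with all norms at most $\Lambda$ and a spurious attractor at which no pre-activation vanishes.

**Step 3: Smoothing.** For a smooth rectifier $f$, put $f_R(z)=f(Rz)/R$. As $R\to\infty$, $f_R$ tends to ReLU uniformly on compact sets, and in $C^2$ on compact sets avoiding $0$. Replace ReLU by $f_R$ and reset the target to the new forward output. That target converges to the old one, so for large $R$ the attractor persists with positive energy.

Finally, multiply the input, the target and all states by $R$. This gives a network with activation $f$ and the same weights, and multiplies the energy by $R^2$. ∎

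### B.3 Proof of Theorem 3.3

**Step 1: A barrier in the last two layers.** Choose $z_0$ with $f'(z_0)>0$, and put $\psi(\alpha)=f(z_0+\alpha/2)-f(z_0)$. Since $f$ is differentiable and non-affine, $\psi(\alpha)/\alpha$ is nonconstant on at least one half-line. Choose $\alpha_1,\alpha_2$ on it with $0<|\alpha_1|<|\alpha_2|$ and different values of this ratio.

Let $\Phi(\alpha)=(\psi(\alpha),\psi(\kappa\alpha))$. As $\kappa\downarrow0$,

$$\kappa^{-1}\det[\Phi(\alpha_1),\Phi(\alpha_2)]\to\psi'(0)\big(\alpha_2\psi(\alpha_1)-\alpha_1\psi(\alpha_2)\big)\ne0.$$

Fix $\kappa\in(0,1)$ with nonzero determinant. Choose $a\in\mathbb R^2$ of length $1/2$ orthogonal to $\Phi(\alpha_2)$, so that $\langle a,\Phi(\alpha_1)\rangle\neq0$. Define

$$H=\min_{v\in\mathbb R^2}\left\{\tfrac12|v-\Phi(\alpha_1)|^2+\tfrac12\big(f(z_0+\langle a,v\rangle)-f(z_0)\big)^2\right\}.$$

The function being minimized is coercive. It has no zero, because $f$ takes the value $f(z_0)$ only at $z_0$. Hence $H>0$.

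**Step 2: The network.** Let layers $1,\dots,N$ have width $n$, with $W_1=0$ and $W_l=\omega I$ for $2\le l\le N$, where $0<\omega<1$. Choose the biases so that all their forward pre-activations equal a number $z_1$. With $e=n^{-1/2}(1,\dots,1)$, set

$$W_{N+1}=\tfrac12(1,\kappa)^\top e^\top,\qquad W_{N+2}=a^\top .$$

Give these last two layers forward pre-activations $z_0$, and take $y=f(z_0)$. The gain is below one and $r=0$.

Put $u=x-x^*$ and $\alpha(x)=\langle e,u_N\rangle$. Since $\epsilon_{N+1}=u_{N+1}-\Phi(\alpha(x))$, we have $F\ge H$ on the hyperplane $\alpha(x)=\alpha_1$.

**Step 3: A low-energy state beyond the barrier.** Take $u_l=(l/N)\alpha_2e$ for $l\le N$, and $u_{N+1}=\Phi(\alpha_2)$. The last two errors vanish. As $n\to\infty$, the energy tends to

$$\frac{\alpha_2^2}{2N^2}\sum_{l=1}^N\big(l-\omega f'(z_1)(l-1)\big)^2.$$

This in turn tends to $\alpha_2^2/(2N)$ as $\omega f'(z_1)\to1$. Choosing first $N$, then $\omega$ and $z_1$, and then $n$, we make the energy less than $H$.

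The set $U=\{x:F(x)<H,\ \alpha(x)/\alpha_1>1\}$ is therefore nonempty, open and bounded. Since $F\ge H$ on its boundary, $U$ is forward invariant and contains a local minimum. Its closure excludes $x^*$, the only zero of $F$. For tanh, take $z_0=z_1=0$, and all biases vanish. ∎

## C Theorems on Robustness

### C.1 Proof of Theorem 3.4

**Part 1.** With a linear read-out, $v=\epsilon_L$ and $v+\zeta=r$. At an equilibrium, (13) gives $|\epsilon_L|\le|r|/m$. If $m=1$, equality holds for $W_L=0$.

Otherwise use Lemma B.2. Replace the output ReLU by the identity, and the hidden ReLUs by the admissible rescaled softplus $f_R$. Keep the weights and biases. As $R\to\infty$, the equilibrium persists with $\epsilon_L\to1$ and $r\to M(\theta)$. Letting $\theta\to0$ gives the supremum $1/m_L=1/m$.

**Part 2.** For $r=0$, inequality (4) gives $\dot F\le-2F/A^2$, which is the lower bound.

For the upper bound, take the network of Lemma B.2 with a linear read-out, and lower its target by $M(\theta)$, so that $r=0$. At $\bar x$, the only nonzero block of the gradient is now $M(\theta)W_L^\top$, while $F\ge\frac12\|W_L\|^2$. Hence $|\nabla F|^2/F\le2M(\theta)^2$.

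After smoothing and resetting the target to the forward output, this bound holds up to $o(1)$ as $R\to\infty$. Differentiating $F(x(t))\le e^{-\lambda t}F(\bar x)$ at $t=0$ gives $\lambda\le|\nabla F|^2/F$. Let $R\to\infty$ and then $\theta\to0$. ∎

### C.2 Proof of Corollary 3.5

Fix a sample. At $(x^*,W^*)$ all errors vanish, so the Hessian in the states is $T_D^\top T_D+C^\top D_L^2C\succ0$. Thus $F$ is strictly convex on a fixed ball around $x^*(W^*)$ for all nearby $W$.

By (4) and (11), every equilibrium is within $\Gamma A|r(W)|$ of $x^*(W)$. It therefore lies in that ball when $W$ is close enough to $W^*$. So the equilibrium is unique. By coercivity it is the global minimizer and attracts every inference trajectory.

By the implicit function theorem, the equilibrium is a $C^1$ function of $W$, and is analytic if the activations are. Learning is consequently the gradient flow of

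$$E(W)=\sum_{\text{samples}}\min_xF\ \ge\ 0=E(W^*).$$

If $W^*$ is an isolated exact fit, then $E$ is a locally positive definite Lyapunov function. In the analytic case we use the theorem of [13]: every local minimum of a real analytic function is a Lyapunov stable equilibrium of its gradient descent flow.

For the second claim, take the softplus network of Theorem 3.2. By the implicit function theorem, its spurious attractor continues to a branch of stable equilibria for nearby weights. At the attractor, $\epsilon_L\ne0$, the output slope is positive, and the fourth neuron of layer $L-1$ is nonzero. Hence $\nabla_{W_L}F=-D_L\epsilon_L\bar x_{L-1}^\top\ne0$. ∎

## D Placement of the Nonlinearity

### D.1 Proof of Theorem 3.6

**Step 1: The recursion.** As in Lemma A.1, $\hat\rho_k\in[0,2)$ is continuous in $g$ and nondecreasing in $g$ and $k$. So for $L\ge3$, $\hat m_L$ has a unique zero, which decreases with $L$. We have $\hat m_3=1-g^2/4$. For $g<1$, $\hat\rho_k\to2-2\sqrt{1-g}$, and therefore

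$$\hat m_L\to\frac{2-g(3-\sqrt{1-g})}{2(1-g)}.$$

Also, $\hat\rho_{L-1}>4/3$ forces $\beta_{L-1}>9$ and $g>8/9$, and hence $\hat m_L<1-3g<0$.

**Step 2: Stability.** The passes are now

$$p_L=q_L=w,\qquad p_l=S_lW_{l+1}^\top p_{l+1},\qquad q_l=D_lW_{l+1}^\top q_{l+1}.$$

Define $Q_k$ using $\hat\rho_k$, so that $Q_1(p,q)=-\langle p,q\rangle$. In each induction step, apply (7) first and the norm bound second. The second is valid because the right side of (7) is a nonnegative combination of $(p+q)^2$ and $(p-q)^2$. This gives $-\sum_{l\le k}\langle p_l,q_l\rangle\le Q_k(p_k,q_k)$. If $\hat m_L\ge0$, the corner bound following (10), applied at $k=L-1$, then yields

$$\sum_{l=1}^L\langle p_l,q_l\rangle\ge\hat m_L|w|^2.$$

In Section A.3, use $(T_Su)_l=u_l-W_lS_{l-1}u_{l-1}$ and $C_Su=W_LS_{L-1}u_{L-1}$, and define $T_D,C_D$ likewise. With $v=\epsilon_L$ and $\zeta=C_Su$, we have $h=T_D^\top T_Su-C_D^\top v$ and $v+\zeta=r$. The inequalities (11)–(13) hold with $m=\hat m_L$, and (4) and (5) follow as before.

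**Step 3: Sharpness.** Apply the construction of Lemma B.1 to the vectors $W_{k+1}^\top p_{k+1}$ and $W_{k+1}^\top q_{k+1}$, with $p_L=q_L=1$. Take $\tau_{L-1}=1$, take $\tau_k=1-\hat\rho_k/2$ for $k\le L-2$, and always set $a_k=\Lambda a_{k+1}/(1+\tau_k)$. Both lengths are multiplied by exactly $\Lambda$ at each step, and every use of (7) is tight. So $M(0)=\hat m_L$.

If $\hat m_L<0$, choose $\theta\in(0,1)$ with $M(\theta)=0$. Repeat Lemma B.2 in every hidden layer, with the forward state $x^*_{l,i}$ in place of $z^*$ and $u_{l,i}$ in place of $\zeta$. The biases again allow any choice of these forward values. Then smooth as in Section B.2, multiplying the biases by $R$ as well. ∎
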